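\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[A Sch\"onberg Theorem for Locality Sensitive Hashing]{A Sch\"onberg Theorem for Locality Sensitive Hashing with Convex Buckets, and Sharp Limits for Arbitrary Buckets}
\author{Claude}
\date{Autonomous unpublished manuscript}

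\begin{abstract}
By Sch\"onberg's theorem, the radial kernels that are positive definite in every dimension are the scale mixtures of the Gaussian. We ask which radial functions are collision probabilities of a data-independent hash function in every dimension. For convex buckets we prove that they are the scale mixtures of the complementary error function, up to a universal constant factor in both the collision and the separation probability. For arbitrary buckets the collision probability has the same description up to a factor given by a relative entropy of the Sch\"onberg measure, and the order of that factor is optimal. We also solve two extremal problems for arbitrary buckets. First, if points at distance at least $c$ collide with probability at most $\erfc(z)$, then the best collision probability that can be guaranteed within distance $1$, in every dimension, is $\erfc(z/c)$ up to a universal factor. Second, if $x$ and $y$ are separated with probability at most $L|x-y|$, and points at distance at least $1$ collide with probability at most $p_2$, then $L^2\geq(8/\pi-o(1))\log(1/p_2)$ as $p_2\to0$, provided the dimension is large enough. The constant $8/\pi$ is attained. As an application, we determine how well a kernel with a learned Sch\"onberg measure can be hashed.
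\end{abstract}

\maketitle

\section{Introduction}

Radial basis functions and locality sensitive hash (LSH) functions are two ways of turning Euclidean distance into similarity. For the first there is a complete catalogue. A radial function is a kernel in every dimension exactly when it is a mixture of Gaussians \cite{Sch}, so that choosing a kernel amounts to choosing a measure on the half line. Khuzani, Ye, Napel and Xing \cite{KYNX} learn this measure from data and use the learned kernel to build hash codes, in order to control how the collision probability depends on distance. Their codes, like those of \cite{RL}, have a collision probability that is a nonlinear transform of the kernel. This raises the question of which dependences on distance can be produced by hashing at all.

In this paper we give a catalogue for hashing in which the complementary error function takes the place of the Gaussian. For convex buckets the catalogue is complete up to a universal constant. For arbitrary buckets we find the worst-case order of the discrepancy, and we show that it is absent from the usual LSH problem, which compares only two distances. This gives the optimal pair of collision probabilities of Euclidean LSH up to a constant factor. Finally, we find the exact constant that links the slope of a collision probability at the origin to its Gaussian decay at infinity. A single construction, the Gumbel-max hash, is extremal for the convex catalogue and for both of these problems.

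\subsection{Related works}

Charikar \cite{Cha} observed that one minus a collision probability satisfies the triangle inequality. This prevents the Gaussian kernel from being hashed exactly, and Gorodissky and Wagner \cite{GW} show in the same way that $\exp(-\|x-y\|_p^p)$ is exactly hashable only for $p=1$. Transformations that preserve hashability are described in \cite{CK}. Hashing a similarity up to a multiplicative factor is studied in \cite{CKPT}, and such approximations underlie hashing-based density estimation \cite{CS}. The triangle inequality does not restrict them when the similarity is small. Our obstructions apply in that range.

The exponent $\log(1/p_1)/\log(1/p_2)$ of Euclidean LSH can be brought down to $1/c^2+o(1)$ \cite{AI06}. O'Donnell, Wu and Zhou \cite{OWZ}, improving on \cite{MNP}, proved that it is at least $1/c^2$ in high dimension. Their proof uses only the log-convexity of the collision probability, which holds for every Sch\"onberg mixture. It is the closest earlier work and our starting point. A finer trade-off on the sphere, with far pairs orthogonal, is given in \cite{AILRS}.

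The constructions that we use are essentially known, and our contribution lies in the converse statements. Mixtures of $\erfc$ are the limits of the mixtures of covariograms of balls \cite{Gne}. Andoni and Indyk \cite{AI09} proposed a function of $\erfc$ type as a hashable substitute for the Gaussian; see the account in \cite{WNM}. The Gumbel-max hash is the partition induced by a Brown--Resnick field \cite{BR}, and its collision probability is the concurrence probability of \cite{DRS}. Our non-convex example uses correlated sampling \cite{KT}.

The proofs borrow several ideas. Eldan and Lee \cite{EL} derive anti-concentration from the semi-log-convexity of a heat flow. We also use standard identities for Schr\"odinger bridges \cite{Leo}, a space-time concavity of the kind found by Borell \cite{Bor}, and an analogue of the approximation of log-convex functions by sums of exponentials \cite{AD}. The constant $8/\pi$ comes from combining the multi-bubble theorem of Milman and Neeman \cite{MN} with a finite-time version of Ledrappier's inequality between entropy and the bottom of the spectrum \cite{Led}.

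\subsection{Paper Outline}
\begin{itemize}
\item \textit{The hashing problem}: Section \ref{sec:prelim} defines hashable functions, $\erfc$ mixtures and the Gumbel-max hash.
\item \textit{Theoretical results}: Section \ref{sec:main} states the representation theorem and the two extremal theorems.
\item \textit{Learned kernels}: Section \ref{sec:app} applies them to a given Sch\"onberg measure. All proofs are in the appendices.
\end{itemize}

\section{Preliminaries and the Hashing Problem for Radial Kernels}\label{sec:prelim}

The letter $C$ denotes a positive universal constant that may change from line to line. We write $f\lesssim g$ for $f\leq Cg$, and $f\asymp g$ when $f\lesssim g\lesssim f$. Radial functions are written as functions of the \textit{squared} distance $t=|x-y|^2$.

\subsection{Radial Kernels and Hash Functions}

\begin{theorem}\textsc{(Sch\"onberg \cite{Sch})}
Let $k$ be continuous on $[0,\infty)$ with $k(0)=1$. Then $k(|x-y|^2)$ is positive semi-definite on every $\R^d$ if and only if, for some probability measure $\mu$ on $[0,\infty)$,
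\[
k(t)=k_\mu(t)\df\int e^{-\xi t}\mu(\dd\xi).
\]
\end{theorem}

\begin{definition}\textsc{(Hashable Function)}
A \textit{hash} on $\R^d$ is a random function $h$ from $\R^d$ to a countable set, jointly measurable in the point and the randomness. Its \textit{buckets} are its level sets. A continuous function $p$ on $[0,\infty)$ is \textit{hashable} if for every $d$ there is a hash on $\R^d$ with
\[
\prob[h(x)=h(y)]=p(|x-y|^2)\qquad\text{for all }x,y\in\R^d.
\]
\end{definition}

A collision probability is positive semi-definite, so a hashable $p$ equals $k_\mu$ for some $\mu$. Let $\mu_t(\dd\xi)=e^{-\xi t}\mu(\dd\xi)/p(t)$ be the tilted Sch\"onberg measure, and define
\begin{equation}\label{eq:W}
W(t)\df D_{\mathrm{KL}}(\mu_t\|\mu)=\log\frac1{p(t)}+\frac{tp'(t)}{p(t)}.
\end{equation}

\subsection{Error Function Mixtures and the Gumbel-Max Hash}

For a finite measure $\nu$ on $[0,\infty)$, put
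\[
\Psi(x)\df\erfc(\sqrt x)=\frac{2e^{-x}}{\sqrt\pi}\int_0^\infty e^{-y^2-2y\sqrt x}\,\dd y,
\qquad q_\nu(t)\df\int\Psi(\xi t)\,\nu(\dd\xi).
\]
We have
\begin{equation}\label{eq:Psi}
\Psi(x)\asymp\frac{e^{-x}}{\sqrt{1+x}},\qquad 1-\Psi(x)\asymp\min\{1,\sqrt x\}.
\end{equation}
The function $-x\Psi'(x)/\Psi(x)=\sqrt x\big/\big(2\int_0^\infty e^{-y^2-2y\sqrt x}\dd y\big)$ is strictly increasing. Hence
\begin{equation}\label{eq:ratio}
t\mapsto\Psi(\xi' t)/\Psi(\xi t)\quad\text{is strictly increasing whenever }0\leq\xi'<\xi.
\end{equation}

Let $\gamma_1<\gamma_2<\cdots$ be a unit rate Poisson process, and let $g_1,g_2,\ldots$ be independent $\mathsf N(0,8\xi I_d)$ vectors. The \textit{Gumbel-max hash} with parameter $\xi\geq0$ is
\[
h(x)\df\argmax_{i\geq1}\ \{\langle g_i,x\rangle-\log\gamma_i\},
\]
with ties given to the smallest index. Almost surely the maximum exists for all $x$, because $|g_i|=o(\log i)$. The buckets are intersections of half-spaces and are therefore convex.

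\begin{lemma}\textsc{(Gumbel-Max Hash)}\label{lem:gumbel}
The collision probability of this hash is a function $G_\xi(|x-y|^2)$ that does not depend on $d$. It satisfies
\[
\tfrac12\Psi(\xi t)\leq G_\xi(t)\leq\Psi(\xi t),\qquad 1-G_\xi(t)\leq\sqrt{8\xi t/\pi}.
\]
\end{lemma}

We include a proof in Appendix \ref{app:gumbel}.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
The first assumption is always in force. The other two are used only where they are named.
\begin{itemize}
\item[\textbf{(A.1)}] The hash is defined on all of $\R^d$ and does not depend on a data-set. Unless a dimension is specified, the same guarantee is required for every $d$.
\item[\textbf{(A.2)}] The buckets are almost surely convex.
\item[\textbf{(A.3)}] For some $L<\infty$ and all $x,y$, we have $\prob[h(x)\neq h(y)]\leq L|x-y|$.
\end{itemize}
Quantized random projections, hyperplane arrangements, Voronoi partitions and their concatenations all satisfy \textbf{(A.2)}. We place no restriction on the time or space needed to evaluate a hash.

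\subsection{The representation theorem}

\begin{theorem}\textsc{(Sch\"onberg Theorem for Hashing)}\label{thm:rep}
\begin{enumerate}
\item[(i)] If $p$ is hashable under \textbf{\textup{(A.2)}}, there is a probability measure $\nu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:two}
p(t)\asymp q_\nu(t)\quad\text{and}\quad1-p(t)\asymp1-q_\nu(t)\qquad\text{for all }t>0.
\end{equation}
\item[(ii)] Conversely, for every probability measure $\nu$ on $[0,\infty)$, the Gumbel-max hash with a random parameter $\xi\sim\nu$ satisfies \textbf{\textup{(A.2)}} and \eqref{eq:two}.
\item[(iii)] If $p$ is hashable with arbitrary buckets, there is a finite measure $\nu$ such that
\[
q_\nu(t)\leq p(t)\leq C\,(1+W(t))\,q_\nu(t)\qquad\text{for all }t>0.
\]
\item[(iv)] The factor in \textup{(iii)} has the optimal order. For every $w\geq1$ there are a hashable $p$ and a $T>0$ with $1+W(T)\leq Cw$, such that every mixture $q_\nu\leq p$ has $q_\nu(T)\leq Cp(T)/w$.
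\end{enumerate}
\end{theorem}

Theorem \ref{thm:rep} is proved in Appendix \ref{app:rep}. We make two remarks.

First, the constants do not depend on $p$ or $t$. By (i) and (ii), any hashable function with convex buckets is matched, at all distances at once, by drawing one scalar $\xi$ and running the Gumbel-max hash. The design of such a hash thus reduces to the choice of a measure on the half line, just as the design of a radial kernel does.

Second, by \eqref{eq:Psi} the building block of hashing is smaller than the Gaussian by the factor $\sqrt{1+\xi t}$. The reason is that the indicator of a bucket takes only one nonzero value, whereas the heat flow started from it spreads over at least order $\sqrt{\xi t}$ logarithmic levels. A porous bucket can imitate a function with $w$ levels at a cost exponential in $w$, and this is the source of (iv).

\subsection{Optimal collision probabilities at two distances}

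For $c>1$, a hash is \textit{$(c,p_1,p_2)$-sensitive} if points within distance $1$ collide with probability at least $p_1$, and points at distance at least $c$ collide with probability at most $p_2$. Let $p_1^\ast(c,p_2)$ be the supremum of the $p_1$ for which such a hash exists in every dimension. Buckets are arbitrary here.

\begin{theorem}\textsc{(Optimal Euclidean LSH)}\label{thm:lsh}
For all $c>1$ and $z>0$,
\[
\tfrac12\erfc(z/c)\leq p_1^\ast(c,\erfc z)\leq C\erfc(z/c).
\]
In particular, for fixed $c$ and $p_2\to0$, the exact order of $p_1^\ast(c,p_2)$ is
\[
p_2^{1/c^2}\,\big(\log(1/p_2)\big)^{-\frac12(1-1/c^2)}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lsh}. The bound of \cite{OWZ} reads $p_1^\ast\leq p_2^{1/c^2}$. Theorem \ref{thm:lsh} shows that it is off by an unbounded factor and identifies that factor.

\subsection{The sharp constant for Lipschitz hash functions}

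When $p_1$ is close to one, the quantity of interest is $1-p_1$, and a constant factor in $p_1$ carries no information. For hashes that satisfy \textbf{(A.3)} we obtain the exact leading constant, again for arbitrary buckets.

\begin{theorem}\textsc{(Optimal Separation Rate)}\label{thm:slope}
For every $\varepsilon>0$ there is $p_0>0$ with the following property. Let $0<p_2\leq p_0$ and $d\geq d_0(p_2)$. If a hash on $\R^d$ satisfies \textbf{\textup{(A.3)}}, and points at distance at least $1$ collide with probability at most $p_2$, then
\[
L^2\geq\Big(\frac8\pi-\varepsilon\Big)\log\frac1{p_2}.
\]
In every dimension, the Gumbel-max hash with $\xi=\log(1/p_2)$ meets both conditions with $L^2=\frac8\pi\log(1/p_2)$.
\end{theorem}

The proof is in Appendix \ref{app:slope}. Rescaling gives an exact statement about kernels. If $k_\mu$ is hashable, $\mu$ is supported on $[\xi,\infty)$ and $1-k_\mu(r^2)\leq Lr$ for all $r$, then $L\geq\sqrt{8\xi/\pi}$. The function $G_\xi$ attains this bound.

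\section{Application to Hashing a Learned Kernel}\label{sec:app}

We say that $k$ is \textit{hashable up to a constant} if there is $D<\infty$ such that, for every $d$, some hash on $\R^d$ satisfies
\[
D^{-1}k(|x-y|^2)\leq\prob[h(x)=h(y)]\leq D\,k(|x-y|^2)\qquad\text{for all }x,y.
\]
The collision probability need not be radial.

\begin{corollary}\textsc{(Hashing a Given Sch\"onberg Measure)}\label{cor:kernel}
Let $k=k_\mu$ and $\xi_l=\min\operatorname{supp}\mu$.
\begin{enumerate}
\item[(i)] The Gumbel-max hash with $\xi\sim\mu$ has a collision probability $p$ with
\[
\frac{k(t)}{C\sqrt{1+\log(1/k(t))}}\leq p(t)\leq k(t).
\]
\item[(ii)] Let $\xi_l>0$, $t>0$ and $D<\infty$. Suppose that in every dimension some hash has collision probability at most $Dk$ everywhere, and at least $p_1$ within squared distance $t$. Then $p_1\leq C\Psi(\xi_lt)$.
\item[(iii)] The kernel $k$ is hashable up to a constant under \textbf{\textup{(A.2)}} if and only if it is within a constant factor of some $q_\nu$.
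\item[(iv)] Suppose that $\mu([\xi_l,\xi_l+\epsilon])$ has exact order $\epsilon^\kappa$ as $\epsilon\to0$, for some $\kappa\geq0$. Then $k$ is hashable up to a constant, with arbitrary buckets, if and only if $\xi_l=0$ or $\kappa\geq1/2$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:kernel}.

The particle method of \cite{KYNX} returns an empirical measure with $N$ atoms. If all of them are positive, then $k(t)\geq e^{-\xi_lt}/N$, and (ii) gives $p_1\leq CNk(t)/\sqrt{1+\xi_lt}$. No such kernel is hashable up to a constant, and the loss in (i) has the optimal order as $t\to\infty$.

In contrast, every Mat\'ern kernel and every inverse multiquadric $K(r)=k(r^2)$ is hashable up to a constant. For these kernels $-K'$ is comparable on $[1,\infty)$ to an integrable kernel $\tilde K$ of the same family. Hence $K(r)$ is comparable to $\int_r^\infty\tilde K$, and integrating the Gaussians in $\tilde K$ gives an $\erfc$ mixture.

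\section{Conclusions}

For dimension-free hashing with convex buckets, mixtures of $\erfc$ play the part that Gaussian mixtures play for radial kernels. Non-convex buckets produce more functions. They improve the two-distance trade-off by at most a constant factor, and they do not improve the leading constant of the separation rate. We have not classified the hashable functions with non-convex buckets up to a universal constant. Theorem \ref{thm:rep}(iv) shows that such a classification needs further building blocks.

\appendix

\section{Proof of Main Results}

\textbf{Notations.} Let $P_t=e^{t\Delta}$, so that $P_tf(x)=\E f(x+\sqrt{2t}Z)$ with $Z\sim\mathsf N(0,I_d)$. Take finitely many bounded sets $A_j\subset\R^d$ of positive volume, and weights $w_j>0$ with $\sum_jw_j\mathrm{vol}(A_j)=1$. Place each $A_j$ in its own copy of $\R^d$, equipped with $w_j$ times Lebesgue measure. We write $\int$ and $|\cdot|$ for integral and measure on the disjoint union of these copies, and $A$ for the union of the $A_j$. Thus $|A|=1$. Put
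\[
u_t\df P_t\one_A,\qquad H(t)\df\int_Au_t=\int u_ru_{t-r}\quad(0\leq r\leq t).
\]
We call $H$ a \textit{heat profile}. For $t>0$ the function $u_t$ is positive and has Gaussian decay, and the derivatives of $\log u_t$ grow at most polynomially. This justifies the integrations by parts below.

Let $\mathcal H$ be the set of pointwise limits of heat profiles on $(0,\infty)$, with $d$ allowed to vary. Let $\mathcal H_c$ be the subset obtained from convex sets $A_j$. By Plancherel's theorem, a heat profile is the Laplace transform of a probability measure. Hence $\mathcal H$ and $\mathcal H_c$ are compact, and pointwise convergence in them implies convergence of derivatives.

For nonzero $H\in\mathcal H$ the function $\Lambda=-\log H$ is concave and nondecreasing. In agreement with \eqref{eq:W}, define
\[
\lambda(t)=\Lambda'(t),\qquad V(t)=-\Lambda''(t),\qquad W(t)=\Lambda(t)-t\lambda(t).
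\]
Then $W\geq0$ and $W'(t)=tV(t)$. The exponential tangent to $H$ at $T$ lies below $H$:
\begin{equation}\label{eq:tangent}
\ell_T(s)\df e^{-W(T)-\lambda(T)s}\leq H(s),\qquad\ell_T(T)=H(T).
\end{equation}
We compare $H$ with the corresponding error function,
\[
b_T(s)\df a_T\Psi(\lambda(T)s),\qquad a_T\df e^{-W(T)}\sqrt{1+T\lambda(T)}.
\]
By \eqref{eq:Psi},
\begin{equation}\label{eq:b}
b_T(s)\asymp\ell_T(s)\sqrt{\frac{1+T\lambda(T)}{1+s\lambda(T)}}.
\end{equation}
In particular $b_T(T)\asymp H(T)$, and $b_T(s)\lesssim H(s)$ for $s\geq T/4$. The following proposition handles small $s$ and is the core of the paper.

\begin{proposition}\textsc{(Tangent Error Functions)}\label{prop:tangent}
Let $H\in\mathcal H$ be nonzero and let $T>0$. Then:
\begin{enumerate}
\item[(a)] $a_T\leq C$.
\item[(b)] If $H$ is the heat profile of a single convex set, then $b_T\leq CH$ on $(0,\infty)$.
\item[(c)] In general, $b_T\leq C(1+W(T))H$ on $(0,\infty)$.
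\end{enumerate}
\end{proposition}

It is proved in Appendix \ref{app:tangent}. We also need two lemmas, proved in Appendix \ref{app:aux}.

\begin{lemma}\textsc{(From Hashes to Heat Profiles)}\label{lem:sym}
Let $f,g$ be bounded measurable functions on $(0,\infty)$. Suppose that for every $d$ some hash on $\R^d$ satisfies $f(|x-y|^2)\leq\prob[h(x)=h(y)]\leq g(|x-y|^2)$ for $x\neq y$. Then some $H\in\mathcal H$ satisfies $f\leq H\leq g$ wherever $f$ and $g$ are continuous. Under \textbf{\textup{(A.2)}} we may take $H\in\mathcal H_c$.
\end{lemma}

\begin{lemma}\textsc{(From Envelopes to Mixtures)}\label{lem:env}
Let $f$ be continuous and $H\leq1$ on $(0,\infty)$. Suppose that for every $T>0$ some function $b(s)=a\Psi(\xi s)$, with $a>0$ and $\xi\geq0$, satisfies $b\leq H$ and $b(T)\geq f(T)$. Then $f\leq q_\nu\leq2H$ for some finite measure $\nu$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:rep}}\label{app:rep}

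Part (ii) follows from Lemma \ref{lem:gumbel} and \eqref{eq:Psi} by integrating over $\xi$.

For (iii), Lemma \ref{lem:sym} gives $p\in\mathcal H$. By Proposition \ref{prop:tangent}(c), Lemma \ref{lem:env} applies to the functions $b_T/(C(1+W(T)))$, with $f=p/(C'(1+W))$. Halving the resulting measure gives (iii).

\subsubsection{Part \textup{(i)}}
First let $H$ be the heat profile of one bounded convex set $A$. Proposition \ref{prop:tangent}(b) and Lemma \ref{lem:env} give a measure $\nu_0$ with $q_{\nu_0}\leq H\leq Cq_{\nu_0}$. Its mass is at most $1$. We modify it so as to control $1-H$ as well.

We have $H(t)=\E K(\sqrt{2t}Z)$, where $K(z)=\mathrm{vol}(A\cap(A+z))/\mathrm{vol}(A)$. The function $K$ is log-concave, $1-K$ is subadditive, and the derivative of $K$ at $0$ in direction $z$ is $-\|z\|_A$, where
\[
\|z\|_A\df\frac1{2\,\mathrm{vol}(A)}\int_{\partial A}|\langle n,z\rangle|
\]
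and $n$ is the unit normal \cite{Mat}. Therefore $1-\|z\|_A\leq K(z)\leq e^{-\|z\|_A}$. Let $m=\E\|\sqrt2Z\|_A$. Minkowski's inequality gives $\E\|\sqrt2Z\|_A^2\leq\frac\pi2m^2$, so by the Paley--Zygmund inequality $\|\sqrt2Z\|_A\geq m/2$ with probability at least $1/(2\pi)$. With $\xi_0=4m^2$ we obtain
\[
1-H(t)\asymp\min\{1,m\sqrt t\}\asymp1-\Psi(\xi_0t),\qquad H(1/\xi_0)\geq\tfrac12.
\]
Since $H$ is decreasing and log-convex with $H(0)=1$, it follows that $H(t)\geq\frac12e^{-\xi_0t}\geq\frac12\Psi(\xi_0t)$.

Let $\nu_1$ be the probability measure that agrees with $\nu_0$ on $[0,\xi_0)$ and has its remaining mass at $\xi_0$. Then $q_{\nu_0}\leq q_{\nu_1}\leq3H$. The measure $\nu=\frac12(\nu_1+\delta_{\xi_0})$ satisfies $q_\nu\asymp H$ and $1-q_\nu(t)\asymp1-\Psi(\xi_0t)\asymp1-H(t)$.

These two relations are preserved by convex combinations. They are also preserved by limits, if we take weak limits of the measures on $[0,\infty]$ and set $\Psi(\infty)=0$. They therefore hold throughout $\mathcal H_c$, which contains $p$ by Lemma \ref{lem:sym}. Finally, $\nu(\{\infty\})\leq1-q_\nu(t)\lesssim1-p(t)$, which tends to $0$ as $t\to0$.

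\subsubsection{Part \textup{(iv)}}
Let $(\gamma_i,y_i,g_i)$ be a Poisson process on $(0,\infty)\times\R\times\R^d$ with intensity $\dd\gamma\otimes e^{-y}\dd y\otimes\mathsf N(0,8I_d)$, and put
\[
Y_i(x)=y_i+\langle g_i,x\rangle-4|x|^2.
\]
Let $|x-x'|^2=t$, and let $\varphi_v$ be the $\mathsf N(0,v)$ density. A Gaussian change of measure shows that, per unit of $\gamma$, the pairs $(Y_i(x),Y_i(x'))$ have intensity
\[
e^{-y}\varphi_{8t}(y'-y+4t)=e^{-t}e^{-(y+y')/2}\varphi_{8t}(y'-y).
\]
Take an independent Gumbel-max hash $h_0$ with parameter $w+1$, and independent uniform variables $U_{ij}$ on $(0,1)$. Say that $i$ \textit{accepts} $x$ if
\[
Y_i(x)\in[-w,0]\quad\text{and}\quad U_{i,h_0(x)}\leq e^{Y_i(x)/2}.
\]
Let $h(x)$ be the accepting index with the smallest $\gamma_i$. For each $x$ it exists almost surely; otherwise assign a dummy label.

A point is accepted at rate $m_1=2(e^{w/2}-1)$. Given $h_0(x)\neq h_0(x')$, both points are accepted at rate
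\[
m_2=e^{-t}\iint_{[-w,0]^2}\varphi_{8t}(y'-y)\,\dd y\,\dd y'\asymp\frac{w^2e^{-t}}{\sqrt{w^2+t}},
\]
and they collide with probability $m_2/(2m_1-m_2)$. Given $h_0(x)=h_0(x')$, the collision probability is again a continuous function of $t$ alone, and this event has probability at most $e^{-(w+1)t}$. Thus $h$ defines a hashable function $p$ with
\[
p(t)\asymp we^{-w/2}\,e^{-t}\,(1+t/w^2)^{-1/2}\qquad(t\geq1).
\]

Let $T=w^2$, so that $p(T)\asymp p(1)e^{-T}$. The concave function $-\log p$ has asymptotic slope $1$. Hence $\lambda(T)\geq1$ and $W(T)\leq-\log p(T)-T\leq Cw$. If $q_\nu\leq p$, then letting $t\to\infty$ shows that $\nu$ is supported on $[1,\infty)$. By \eqref{eq:ratio},
\[
q_\nu(T)\leq q_\nu(1)\frac{\Psi(T)}{\Psi(1)}\lesssim\frac{p(1)e^{-T}}w\asymp\frac{p(T)}w.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lsh}}\label{app:lsh}

Put $\xi=z^2/c^2$. The lower bound is Lemma \ref{lem:gumbel} with this parameter.

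Suppose that a $(c,p_1,\erfc z)$-sensitive hash with $p_1>0$ exists in every dimension. Lemma \ref{lem:sym} and continuity give $H\in\mathcal H$ with $H(1)\geq p_1$ and $H(c^2)\leq\Psi(\xi c^2)$. Let $\lambda=\lambda(1)$. By Proposition \ref{prop:tangent}(a) and \eqref{eq:b}, a small universal multiple $a$ of $a_1$ satisfies
\[
a\leq1,\qquad a\Psi(\lambda c^2)\leq H(c^2)\leq\Psi(\xi c^2),\qquad H(1)\leq Ca\Psi(\lambda).
\]
If $\lambda\geq\xi$, the first inequality gives $a\Psi(\lambda)\leq\Psi(\xi)$. If $\lambda<\xi$, the second inequality and \eqref{eq:ratio} give the same bound. Hence $p_1\leq C\Psi(\xi)=C\erfc(z/c)$. The last assertion follows from \eqref{eq:Psi}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:slope}}\label{app:slope}

The statement about the Gumbel-max hash is Lemma \ref{lem:gumbel}. For the lower bound, define the \textit{area} of a partition as half the sum of the perimeters of its parts. Its \textit{Gaussian area} is defined in the same way, with perimeters weighted by the standard Gaussian density.

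\begin{theorem}\textsc{(Gaussian Multi-Bubble Theorem \cite{MN})}
Consider a partition of $\R^d$ into $n$ parts of positive standard Gaussian measure. Its Gaussian area is at least that of the partition of $\R^n$ by the value of $J(g)=\argmax_i(g_i+l_i)$, where $l\in\R^n$ is chosen so that the parts have the same measures.
\end{theorem}

The condition $n\leq d+1$ in \cite{MN} is met by adding dummy coordinates. We use the following consequence. If all $n$ parts have measure at least $\beta/n$, where $\beta\in(0,1]$, then
\begin{equation}\label{eq:bubble}
\text{Gaussian area}\ \geq\ \frac\beta{\sqrt2}\,\E\max_{i\leq n}g_i=\beta(1+o(1))\sqrt{\log n},
\end{equation}
where $g\sim\mathsf N(0,I_n)$. To see this, note that the interfaces of the model partition have normals $(e_i-e_j)/\sqrt2$. By the divergence theorem its Gaussian area is $\E g_J/\sqrt2$. Since $J$ maximizes $g_i+l_i$, we have $\E g_J\geq\E g_{J'}$ for every random index $J'$ with the same law as $J$. Take $J'=\argmax_ig_i$ with probability $\beta$, and otherwise draw $J'$ independently of $g$ from the law that completes the marginal. This gives \eqref{eq:bubble}.

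Put $\xi=\log(1/p_2)$. Below, $o(1)$ refers to $\xi\to\infty$ and is uniform over hashes.

\subsubsection{Reduction to a torus}
Restrict the hash to a large cube, extend it periodically, and dilate space by $\sqrt{2d}$. This gives a random partition $(A_i)$ of a flat torus, on which heat time $t$ corresponds to the original squared distance $t|Z|^2/d$. In this proof, $u_t$ is the family $(P_t\one_{A_i})_i$, and $\int$ denotes the expectation of the sum over $i$ of the average over the torus. Thus $\int u_t=1$.

Let $H(t)=\int u_0u_t$ and $T_1=1+1/\xi$. For $d\geq d_0(p_2)$ we have $\prob[T_1|Z|^2<d]\leq p_2$. For a large enough cube, therefore, $H(T_1)\leq3e^{-\xi}$, and a uniform point is separated from its translate by $z$ with probability at most $(L+1)|z|/\sqrt{2d}$.

Take $z=r\theta$ and let $r\to0$. Fatou's lemma and the description of perimeter by difference quotients show that the parts have finite perimeter. They also show that $\frac12\E\sum_i\int_{\partial^\ast A_i}|\langle n,\theta\rangle|$ is at most $(L+1)|\theta|/\sqrt{2d}$ per unit volume. Averaging over $\theta\sim\mathsf N(0,I_d)$, we find that the expected area $\Pi$ per unit volume satisfies
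\begin{equation}\label{eq:Pi}
\Pi\leq\tfrac{\sqrt\pi}2(L+1).
\end{equation}

\subsubsection{The buckets have small Gaussian measure}
Fix $\alpha\in(1,2)$ and $\epsilon\in(0,1)$. Let $N(t)=\int u_t^\alpha$. Then $N(0)=1$ and, in integrated form,
\[
-N'(t)=\frac{4(\alpha-1)}\alpha\int|\nabla u_t^{\alpha/2}|^2.
\]
Define $\delta$ by $\delta^{\alpha-1}=e^{-6\sqrt\xi}$, and put $f=(u_t^{\alpha/2}-\delta^{\alpha/2})_+$. Pointwise,
\[
f\leq\delta^{-1/2}u_t,\qquad f^2\geq u_t^\alpha-2\delta^{\alpha-1}u_t,\qquad|\nabla f|\leq|\nabla u_t^{\alpha/2}|.
\]
As long as $N(t)\geq e^{-4\sqrt\xi}$, we thus have $\int f^2\geq(1-o(1))N(t)$. Jensen's inequality for the spectral measure of $f$ gives
\[
\exp\Big(-T_1\frac{\int|\nabla f|^2}{\int f^2}\Big)\int f^2\leq\int fP_{T_1}f\leq\frac{H(T_1+2t)}\delta\leq\frac{3e^{-\xi}}\delta.
\]
Hence $\int|\nabla f|^2\geq(1-o(1))\,\xi N(t)$. We integrate the resulting differential inequality up to $t_0=\xi^{-1/2}$ and obtain
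\[
N(t_0)\leq\exp\Big(-\Big(\frac{4(\alpha-1)}\alpha-o(1)\Big)\sqrt\xi\Big).
\]
This bound also holds if $N$ has fallen below $e^{-4\sqrt\xi}$ earlier. With $\vartheta=\exp(-(4/\alpha-\epsilon)\sqrt\xi)$, it follows that
\begin{equation}\label{eq:small}
\int u_{t_0}\one\{u_{t_0}>\vartheta\}\leq\vartheta^{1-\alpha}N(t_0)=o(1).
\end{equation}

\subsubsection{Combining the bounds}
Fix a realization of the partition and a point $x$, and lift the partition to $\R^d$. Under $\mathsf N(x,2t_0I_d)$ its parts have measures $v_i=P_{t_0}\one_{A_i}(x)$. Let $m$ be the sum of those $v_i$ that are at most $\vartheta$. By \eqref{eq:small}, the mean of $m$ over $x$ and the partition is $1-o(1)$.

Let $n=\lfloor1/(\xi\vartheta)\rfloor$. Merge the parts into $n$ groups by adding each small part in turn to the currently lightest group, and then adding the large parts anywhere. Every group has measure at least $m/n-\vartheta\geq(m-1/\xi)/n$. Merging does not increase area. By \eqref{eq:bubble}, the Gaussian area of the partition, in coordinates standardized for $\mathsf N(x,2t_0I_d)$, is at least $(m-1/\xi)(1+o(1))\sqrt{\log n}$.

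The mean of this Gaussian area over $x$ and the partition is $\sqrt{2t_0}\,\Pi$. Therefore
\[
2t_0\Pi^2\geq(1-o(1))(4/\alpha-\epsilon)\sqrt\xi.
\]
By \eqref{eq:Pi}, $(L+1)^2\geq(1-o(1))\frac2\pi(4/\alpha-\epsilon)\,\xi$. Choosing $\alpha$ close to $1$ and $\epsilon$ small completes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:kernel}}\label{app:kernel}

(i) We have $\frac12q_\mu\leq p\leq q_\mu\leq k$. By \eqref{eq:Psi} and Jensen's inequality for the tilted measure $\mu_t$,
\[
q_\mu(t)\gtrsim k(t)\Big(1+t\int\xi\,\mu_t(\dd\xi)\Big)^{-1/2}.
\]
Moreover $t\int\xi\,\mu_t(\dd\xi)\leq\log(1/k(t))$, since the difference is $D_{\mathrm{KL}}(\mu_t\|\mu)$.

(ii) Rescale distances by $\sqrt t$ and apply Theorem \ref{thm:lsh} with $\erfc z=De^{-\xi_lc^2t}$. As $c\to\infty$ we have $z/c\to\sqrt{\xi_lt}$.

(iii) Sufficiency is Theorem \ref{thm:rep}(ii). For necessity, Lemma \ref{lem:sym} gives $H\in\mathcal H_c$ within a constant factor of $k$, and the proof of Theorem \ref{thm:rep}(i) applies to every element of $\mathcal H_c$.

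(iv) Integration by parts shows that $k(t)$ has exact order $e^{-\xi_lt}(1+t)^{-\kappa}$. If $\xi_l>0$ and $\kappa<1/2$, hashability up to a constant would contradict (ii) for large $t$. In the other cases take $\nu([\xi_l,\xi_l+\epsilon])=\epsilon^{\kappa'}$ for $0<\epsilon\leq1$, where $\kappa'=\kappa$ if $\xi_l=0$ and $\kappa'=\kappa-1/2$ if $\xi_l>0$. By \eqref{eq:Psi}, $q_\nu$ has the same order as $k$, and (iii) applies. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:tangent}}\label{app:tangent}

The inequalities pass to limits, so we may assume that $H$ is a heat profile. Let $\pi_T$ be the probability measure with density $u_{T/2}^2/H(T)$. We use three lemmas, proved in Appendix \ref{app:aux}. The first says that the heat flow occupies many levels. The other two limit the number of levels that matter at an earlier time.

\begin{lemma}\textsc{(Anti-Concentration of Levels)}\label{lem:anti}
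Let $\eta(T)=3\sqrt{V(T)+2\lambda(T)/T}\,/\lambda(T)$. For every $y\in\R$ and every measurable set $B$,
\[
\pi_T\big(y\leq\log u_{T/2}\leq y+1\big)\leq\eta(T),\qquad\int_Bu_{T/2}\leq3\sqrt{\eta(T)H(T)|B|}.
\]
\end{lemma}

\begin{lemma}\textsc{(Convex Sets)}\label{lem:convex}
For a single convex set, $V(T)\leq2\lambda(T)/T$ and $\Var_{\pi_T}(\log u_{T/2})\leq7T\lambda(T)$.
\end{lemma}

\begin{lemma}\textsc{(Arbitrary Sets)}\label{lem:bridge}
Let $0<s\leq T$, $S=(s+T)/2$, $\kappa=\lambda(S)$ and $w=W(S)$. Under the probability density $u_{s/2}u_{T/2}/H(S)$,
\[
\E\,\big|\log u_{T/2}+\kappa T/2\big|\leq2+3w+3\sqrt{\kappa sw}.
\]
\end{lemma}

Denote the time in the proposition by $T_0$, and write $\lambda_0=\lambda(T_0)$, $W_0=W(T_0)$ and $M=\lambda_0T_0$. If $M\leq1$, all three claims follow from \eqref{eq:tangent} and \eqref{eq:b}. Assume $M>1$.

For $0\leq s\leq T\leq T_0$ and $S=(s+T)/2$, we have
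\begin{equation}\label{eq:three}
\frac{H(S)^2}{H(T)}\geq\frac{\ell_T(S)^2}{\ell_T(T)}=\ell_T(s)\geq\ell_{T_0}(s).
\end{equation}
The last step holds because $\partial_T\log\ell_T(s)=-(T-s)V(T)\leq0$.

\subsubsection{Parts \textup{(a)} and \textup{(c)}}
If $W_0\geq M$, both are immediate from \eqref{eq:tangent} and \eqref{eq:b}. Assume $W_0<M$. Since $\int_{T_0/2}^{T_0}tV(t)\dd t\leq W_0$, some $T\in[T_0/2,T_0]$ has $V(T)\leq3\lambda_0/T_0$. As $\lambda(T)\geq\lambda_0$, this gives $\eta(T)\lesssim M^{-1/2}$.

Lemma \ref{lem:anti} with $B=A$ gives $H(T/2)^2\lesssim M^{-1/2}H(T)$. By \eqref{eq:three} with $s=0$, we get $e^{-W_0}\lesssim M^{-1/2}$. This is (a).

For (c) it suffices to treat $0<s\leq T_0/4$. In Lemma \ref{lem:bridge} we then have $w\leq W_0$ and $\kappa\leq\Lambda(S)/S\leq4\Lambda(T_0)/T_0\leq8\lambda_0$. By Markov's inequality, at least half of $H(S)=\int u_{s/2}u_{T/2}$ comes from a set on which $\log u_{T/2}$ lies in an interval of length $C(1+W_0)\sqrt{1+\lambda_0s}$. The Cauchy--Schwarz inequality on this set and Lemma \ref{lem:anti} yield
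\[
H(S)^2\lesssim(1+W_0)\sqrt{\frac{1+\lambda_0s}M}\,H(s)H(T).
\]
Together with \eqref{eq:three} and \eqref{eq:b}, this proves (c).

\subsubsection{Part \textup{(b)}}
Now take $T=T_0$. By Lemma \ref{lem:convex}, $\eta(T)\lesssim M^{-1/2}$. Let $s$ minimize
\[
F(s)\df\sqrt{1+\lambda_0s}\ H(s)/\ell_T(s)
\]
over $[0,T]$. By \eqref{eq:b} it suffices to show that $F(s)\gtrsim\sqrt M$. This is trivial if $s=T$, and it is (a) if $s=0$. Otherwise $F'(s)=0$, which gives $\lambda(s)\leq\frac32\lambda_0$.

For $j\in\mathbb Z$ let $B_j=\{j\leq\log u_{s/2}<j+1\}$. Then $e^{2j}|B_j|\leq H(s)\pi_s(B_j)$, and Lemma \ref{lem:anti} gives
\[
H(S)\leq\sum_je^{j+1}\int_{B_j}u_{T/2}\lesssim\sqrt{\eta(T)H(T)H(s)}\ \sum_j\sqrt{\pi_s(B_j)}.
\]
Let $\bar y$ be the mean of $\log u_{s/2}$ under $\pi_s$, and let $D^2=1+\lambda_0s$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:convex},
\[
\Big(\sum_j\sqrt{\pi_s(B_j)}\Big)^2\leq\sum_j\pi_s(B_j)\big(D^2+(j-\bar y)^2\big)\ \sum_j\frac1{D^2+(j-\bar y)^2}\lesssim D.
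\]
Thus $H(S)^2\lesssim DM^{-1/2}H(s)H(T)$, and \eqref{eq:three} gives $F(s)\gtrsim\sqrt M$. \hfill$\blacksquare$

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:gumbel}}\label{app:gumbel}

A Poisson point $(\gamma,g)$ wins at both $x$ and $y$ with probability
\[
\exp\Big(-\gamma\,\E_{g'}\max\big\{e^{\langle g'-g,x\rangle},e^{\langle g'-g,y\rangle}\big\}\Big).
\]
Integrate over $\gamma$ and $g$ by the Mecke formula, and shift both $g$ and $g'$ by $8\xi x$. With $v=8\xi t$ and independent $\zeta,\zeta'\sim\mathsf N(0,v)$, this gives
\[
G_\xi(t)=\E_\zeta\frac1{\E_{\zeta'}\max\{1,e^{\zeta'-\zeta}\}}.
\]
The denominator lies between $\max\{1,e^{v/2-\zeta}\}$ and twice that value. Since $\E\min\{1,e^{\zeta-v/2}\}=\erfc(\sqrt{v/8})$, the first claim follows.

By Jensen's inequality, $1-G_\xi(t)\leq\E(\zeta'-\zeta)_++O(v)=\sqrt{v/\pi}+O(v)$ as $v\to0$. Dividing a segment into $n$ equal pieces gives $1-G_\xi(t)\leq n(1-G_\xi(t/n^2))$. Let $n\to\infty$. \hfill$\blacksquare$

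\subsection{Proof of Lemma \ref{lem:sym}}

Let $X$ be uniform on a cube $Q\subset\R^d$, and let $X_t=X+\sqrt{t/d}\,Z$. Define
\[
H_{d,Q}(t)=\prob[X_t\in Q,\ h(X_t)=h(X)].
\]
This is the expectation of the heat profile of one random set, namely the intersection of $Q$ with the bucket of $X$, dilated by $\sqrt{2d}$. By the law of large numbers, $H_{d,Q}$ is a limit of finite averages of such profiles. It therefore lies in $\mathcal H$, and under \textbf{(A.2)} it lies in $\mathcal H_c$. Moreover,
\[
\E\big[f(t|Z|^2/d)\one\{X_t\in Q\}\big]\leq H_{d,Q}(t)\leq\E g(t|Z|^2/d).
\]
Let $Q$ increase to $\R^d$ and then let $d\to\infty$, passing to convergent subsequences. The claim follows because $|Z|^2/d\to1$ in probability. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:env}}

Fix $t_1<\cdots<t_n$, and take the $n$ functions that the hypothesis provides at these points. Let $b^i(s)=a_i\Psi(\xi_is)$ be one of them that is largest at $t_i$. By \eqref{eq:ratio}, $\xi_1\geq\cdots\geq\xi_n$. By Brouwer's theorem there is $\theta\in[0,1]^n$ with
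\[
\theta_i=\Big(1-\sum_{j\neq i}\theta_j\frac{b^j(t_i)}{b^i(t_i)}\Big)_+\qquad\text{for all }i.
\]
The mixture $q=\sum_j\theta_jb^j$ satisfies $q(t_i)\geq b^i(t_i)\geq f(t_i)$, and $q(t_i)=b^i(t_i)$ whenever $\theta_i>0$.

Given $t>0$, let $i$ be the largest index with $\theta_i>0$ and $t_i\leq t$, if there is one. For $j\leq i$ the ratio $b^j/b^i$ is nonincreasing, so
\[
\sum_{j\leq i}\theta_jb^j(t)\leq b^i(t)\frac{q(t_i)}{b^i(t_i)}\leq H(t).
\]
The same argument, with the smallest index satisfying $\theta_i>0$ and $t_i>t$, bounds the remaining terms by $H(t)$. Hence $q\leq2H$, and the mixing measure has mass at most $2$.

Let the points $t_i$ exhaust a dense set. Take a weak limit of the mixing measures on $[0,\infty]$, and discard any mass at $\infty$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:anti}}

Write $\phi=u_{T/2}$, $Y=\log\phi$, $\Gamma=|\nabla Y|^2$ and $R=-\Delta\phi/\phi$. Expectations are under $\pi_T$, and $\lambda,V,\eta$ are evaluated at $T$. Since $-H'(T)=\int|\nabla\phi|^2$ and $H''(T)=\int(\Delta\phi)^2$, we have
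\[
\E\Gamma=\E R=\lambda,\qquad\Var R=V.
\]
Now use $\int\|\nabla^2\phi\|_{\mathrm{HS}}^2=\int(\Delta\phi)^2$ and $\nabla^2\phi/\phi=\nabla^2Y+\nabla Y\otimes\nabla Y$. This gives
\begin{equation}\label{eq:bochner}
V=\Var\Gamma+\E\|\nabla^2Y\|_{\mathrm{HS}}^2+2\,\E\langle\nabla^2Y\,\nabla Y,\nabla Y\rangle.
\end{equation}
As $\phi$ is a mixture of Gaussian densities of variance $T$, we have $\nabla^2Y\succeq-I/T$. Hence $\Var\Gamma\leq V+2\lambda/T$.

Let $\chi=\min\{1,(Y-y)_+\}$ and $\Omega=\{y\leq Y\leq y+1\}$. Since $\operatorname{div}(\phi^2\nabla Y)=\phi^2(\Gamma-R)$, integration by parts gives $\E[\Gamma\one_\Omega]=\E[\chi(R-\Gamma)]$. Therefore
\[
\lambda\pi_T(\Omega)\leq\E[\Gamma\one_\Omega]+\E|\Gamma-\lambda|\leq\E|R-\lambda|+2\,\E|\Gamma-\lambda|\leq\lambda\eta.
\]
This is the first claim. Summing it over the levels above $\log a$ gives $|\{\phi>a\}|\leq2\eta H(T)/a^2$. Thus
\[
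\int_B\phi\leq\int_0^\infty\min\Big\{|B|,\frac{2\eta H(T)}{a^2}\Big\}\dd a\leq3\sqrt{\eta H(T)|B|}.
\]
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:convex}}

We keep the notation of the previous proof and use two results from \cite{BL}. The first is Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. The second is the inequality $\Var f\leq\E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$, valid for a probability density $e^{-U}$ with $\nabla^2U\succ0$.

By the first, $-I/T\preceq\nabla^2Y\preceq0$. Apply the second to $f=\Gamma$ and $U=-2Y+\epsilon|x|^2+\text{const}$, and let $\epsilon\to0$. Since $\nabla\Gamma=2\nabla^2Y\,\nabla Y$, we get $\Var\Gamma\leq-2\,\E\langle\nabla^2Y\,\nabla Y,\nabla Y\rangle$. Then \eqref{eq:bochner} gives
\[
V\leq\E\|\nabla^2Y\|_{\mathrm{HS}}^2\leq\frac{\E(-\Delta Y)}T=\frac{\E(R+\Gamma)}T=\frac{2\lambda}T.
\]

For the second claim, note that the set $\{(x,a,z):a>0,\ x+z\in aA\}$ is convex. Hence $F(x,a)=\log\prob[x+Z\in aA]$ is concave, and so is its perspective $(x,a,r)\mapsto rF(x/r,a/r)$ for $r>0$. Fix $a=2/\sqrt T$ and rescale $x$. With $\sigma=T/2$, we conclude that
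\[
\Phi(x,r)\df r\log u_{\sigma r^2/4}(x)
\]
is concave in $(x,r)$. By Pr\'ekopa's theorem, $r\mapsto\log\int e^{\Phi(\cdot,r)}$ is concave. At $r=2$ this says $\Var(\partial_r\Phi)\leq-\E\,\partial_r^2\Phi$. At that point,
\[
\partial_r\Phi=Y-2\sigma R,\qquad\partial_r^2\Phi=-3\sigma R+2\sigma^2\Big(\frac{\Delta^2\phi}\phi-R^2\Big).
\]
The last bracket has mean zero, so $\Var(Y-TR)\leq\frac32T\lambda$. Therefore $\sqrt{\Var Y}\leq\sqrt{3T\lambda/2}+T\sqrt V\leq\sqrt{7T\lambda}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:bridge}}

Put $\sigma=s/2$ and $\tau=T/2$, so that $S=\sigma+\tau$. For $0\leq r<S$, let $\E_r$ denote expectation under the density $\rho_r=u_ru_{S-r}/H(S)$, and let $Y_r=\log u_{S-r}$. For $r>0$ define
\[
v_r=\nabla Y_r-\nabla\log u_r,\qquad F(r)=\E_r|\nabla Y_r|^2.
\]
The heat equation gives $\partial_r\rho_r+\operatorname{div}(\rho_rv_r)=0$. Integration by parts gives $\E_r\,\partial_rY_r=\E_r\langle\nabla Y_r,\nabla\log u_r\rangle=\kappa$. Consequently,
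\begin{equation}\label{eq:F}
\frac{\dd}{\dd r}\E_rY_r=\kappa+\E_r\langle v_r,\nabla Y_r\rangle=F(r),\qquad\E_r|v_r|^2=F(r)+F(S-r)-2\kappa.
\end{equation}

Since $Y_r\leq0$, we have $\int_0^SF\leq-\E_0Y_0=\Lambda(S)-D$. Here $D=\E_0Y_0+\Lambda(S)\geq0$ is the relative entropy of $\rho_0$ with respect to the probability density $\one_A$. Integrating the second identity in \eqref{eq:F} gives
\[
D+\frac12\int_0^S\E_r|v_r|^2\,\dd r\leq\Lambda(S)-\kappa S=w.
\]
In particular $D\leq w$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\int_0^\sigma\big(\E_r|v_r|^2\big)^{1/2}\dd r\leq\sqrt{sw}.
\end{equation}

We must bound $\E_\sigma|U|$, where $U=\log u_\tau+\kappa\tau=Y_\sigma+\kappa\tau$. We bound the mean of $U$ from below and the mean of its positive part from above.

If $F(r)\leq\kappa$, then \eqref{eq:F} and the Cauchy--Schwarz inequality give $F(r)\geq\kappa-(\kappa\E_r|v_r|^2)^{1/2}$. If $F(r)>\kappa$, this bound is trivial. By \eqref{eq:length},
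\begin{equation}\label{eq:mean}
\E_\sigma U=\E_0Y_0+\int_0^\sigma F+\kappa\tau\geq-\Lambda(S)+\kappa S-\sqrt{\kappa sw}=-w-\sqrt{\kappa sw}.
\end{equation}

Next, $\sqrt{2\tau}\,\nabla\log u_\tau(x)$ is the mean $m$ of $Z$ conditioned on an event of probability $u_\tau(x)$. Jensen's inequality gives $e^{|m|^2}\leq\E e^{\langle m,Z\rangle}/u_\tau(x)$, that is,
\[
|\nabla\log u_\tau|^2\leq\tau^{-1}\log(1/u_\tau).
\]
It follows that $|\nabla U_+|\leq\sqrt\kappa$. The continuity equation and \eqref{eq:length} now give $\E_\sigma U_+\leq\E_0U_+ +\sqrt{\kappa sw}$. By the variational formula for relative entropy,
\[
\E_0U_+\leq D+\log\int_Ae^{U_+}\leq w+\log\big(1+e^{\kappa\tau}H(\tau)\big)\leq w+\log2,
\]
where we used $\Lambda(\tau)\geq\tau\lambda(\tau)\geq\kappa\tau$. Since $|U|=2U_+-U$, combining these bounds with \eqref{eq:mean} proves the lemma. \hfill$\blacksquare$

\end{document}
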